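\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{df}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\HB}{\mathcal{HB}}
\newcommand{\TB}{\mathcal{TB}}
\newcommand{\pre}{\mathit{pre}}
\newcommand{\post}{\mathit{post}}
\newcommand{\vars}{\mathit{vars}}
\newcommand{\dom}{\mathit{dom}}
\newcommand{\rng}{\mathit{rng}}
\newcommand{\seq}{\mathit{seq}}
\newcommand{\pruned}{\mathit{pruned}}
\newcommand{\cut}{{!}}
\newcommand{\run}[1]{\xrightarrow{\,#1\,}}

\title{A simpler proof of Drabent's sufficient condition\\
for completeness of logic programs with the cut}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The cut may make a Prolog program lose answers that its specification requires.
Drabent gave a condition which excludes this, for terminating computations that
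start from a cut-free query and respect given pre- and postconditions.
This paper gives a shorter, self-contained proof of his theorem.
A ground derivation is followed as deep as possible into the pruned search tree.
If a cut blocks its next step, the derivation can be rerouted to the node where
that cut is executed, and this node is deeper still.
\end{abstract}

\section{Introduction}

Prolog looks for answers by a depth-first search of an LD-tree, and the cut
removes parts of the tree from this search. The remaining tree is complete for a
specification if it still yields every required answer.
Drabent \cite[Th.\,5.4]{Dra16} proved that a finite pruned tree is complete when
each specified atom is \emph{c-covered} by some clause, provided that the program
is correct w.r.t.\ a call-success specification and the initial query is
well-asserted and cut-free. The subject of this paper is a simpler proof of that
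theorem.

For programs without pruning, a related condition is given in \cite{Dra14}. It
builds on the notion of a covered atom from \cite{Sha83}. The same paper treats
pruning abstractly, as a choice of clauses at each node. The cut itself is
treated in \cite{Dra15}, where it may occur only in the last clause of a
procedure. The restriction is removed in \cite{Dra16}. We keep the semantics of
\cite{Dra16}; for other tree-based semantics of the cut see \cite{Apt97,Spo00}.

The only earlier proof of the general theorem known to us is the original one.
It builds a branch of the pruned tree, jumping from a node that introduces cuts
past the last node where one of them is executed. Two things make it laborious.
The jumps require an analysis of the paths that lead to executed cuts (Lemma A.6
of \cite{Dra16}). Each jump also requires a single substitution which fits the
computation of the \emph{guard} (the atoms before the cut), the rest of the
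clause, and the rest of the query. Constructing it involves tracing which
variables may occur in which unifiers (Lemmas 3.2 and A.5 there).

Our proof needs neither. It works with ground derivations, where a computation
of a guard can be put in front of any query whatsoever, so no common substitution
has to be found. And it replaces the construction of a branch by one extremal
choice, using an invariant that does not mention pruning. Two cases remain, one
for each of the two conditions on cuts in the definition of c-covered.

Several ingredients are inherited. Comparing a derivation with its instances is
the classical lifting technique \cite{Doe94,Apt97}, and following instances that
are true in the specification is also the plan of \cite{Dra16}. The first of our
two cases is essentially an argument from Lemma A.6 of that paper. The ground
clause instance used in the second case also appears, for another purpose, in the
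proof of its Lemma A.8.

The paper is organized as follows. Section \ref{sec:prelim} fixes the notation.
Section \ref{sec:semantics} describes LD-trees, ground derivations and pruning,
and Section \ref{sec:cs} recalls call-success correctness.
Section \ref{sec:main} states and proves the theorem.
Section \ref{sec:examples} illustrates the proof, and shows that the condition
has to be checked for every cut of a clause, contrary to a side remark in
\cite{Dra16}. The Appendix proves the three routine lemmas of Sections
\ref{sec:semantics} and \ref{sec:cs}.

\section{Preliminaries}
\label{sec:prelim}

We use the standard notions of logic programming \cite{Apt97}. As usual, the
Herbrand universe is nonempty. The set of atoms is $\TB$ and the set of ground
atoms is $\HB$. The cut $\cut$ is a further ground atom, which belongs to neither
set. For a set $X$ of atoms, $X^+$ stands for $X\cup\{\cut\}$.

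A \emph{query} is a finite sequence of elements of $\TB^+$. The empty query is
$\Box$, and $\vec A\subseteq X$ means that all atoms of $\vec A$ are in $X$.
A \emph{program} $P$ is a finite sequence of clauses $H\gets\vec B$, where
$H\in\TB$ and $\vec B$ is a query. Clauses at different positions count as
different, and $C'<C$ means that $C'$ precedes $C$ in $P$.

A \emph{specification} is a set $S\subseteq\HB$. A ground atom $A$ is
\emph{covered} by a clause w.r.t.\ $S$ if the clause has a ground instance
$A\gets\vec B$ with $\vec B\subseteq S^+$.

We write $\vars(E)$ for the set of variables of $E$. For a substitution $\theta$,
$\dom(\theta)$ is the set of variables $X$ with $X\theta\neq X$, and
$\rng(\theta)$ is the set of variables occurring in these terms $X\theta$.
As in \cite{Dra16}, most general unifiers (mgu's) are \emph{idempotent}
($\dom(\theta)\cap\rng(\theta)=\emptyset$) and \emph{relevant} (they involve only
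variables of the unified atoms).

\section{Semantics of programs with the cut}
\label{sec:semantics}

We first describe derivations in which the cut simply succeeds, and then the
pruning that it causes.

\subsection{LD-resolution and ground runs}

To have only one kind of step, we resolve $\cut$ with the unit clause
$\cut\gets\Box$, called the \emph{cut clause}. It is not a part of $P$.

An \emph{LD-derivation} is a sequence of steps of the following form. A step by a
clause $C$ leads from a query $K,\vec K$ to $(\vec B,\vec K)\theta$. Here
$H\gets\vec B$ is a variant of $C$ whose variables have not occurred earlier in
the derivation, and $\theta$ is an mgu of $H$ and the \emph{selected} atom $K$.
A derivation that ends in $\Box$ is \emph{successful}. Its \emph{computed answer}
is its first query with all its mgu's applied.

When a derivation passes through a query $\vec B,\vec A$, the subsequent steps,
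for as long as anything stemming from $\vec B$ remains, form the
\emph{subderivation} for $\vec B$. By erasing the instances of $\vec A$ we view it
as an LD-derivation starting from $\vec B$. So it may be successful and have a
computed answer.

From now on, $T$ is an LD-tree for $P$ and a cut-free query $Q$. We name each node
by the word $w$ of clauses applied on the path to it. The query at $w$ is $Q_w$,
and $\theta_w$ is the composition of the mgu's on the path. The children of $w$ are
the words $wC$ with $C$ applicable to $Q_w$, ordered by $<$. We write $v\preceq w$
if $v$ is a prefix of $w$, and $v\prec w$ if it is a proper prefix.

\begin{df}[run]
A \textbf{ground step} $A,\vec A\run{C}\vec B,\vec A$ consists of a ground
instance $A\gets\vec B$ of a clause $C$ applied to a ground query $A,\vec A$.
It \emph{inserts} the atoms of $\vec B$. A \textbf{run} $G\run{w}R$ is a finite
sequence of ground steps from $G$ to $R$ whose clauses form the word $w$.
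\end{df}

A ground step does not touch the tail of a query. So for every ground $\vec A$,
\begin{equation}
\label{eq:tail}
\vec B\run{u}\Box \quad\text{implies}\quad \vec B,\vec A\run{u}\vec A .
\end{equation}
Runs are related to derivations in the usual way.

\begin{lemma}
\label{lem:lift}
\textup{(a)} If $G$ is a ground instance of $Q$ and $G\run{w}R$, then $w\in T$,
and $G=Q\theta_w\gamma$ and $R=Q_w\gamma$ for some substitution $\gamma$.

\textup{(b)} If the clauses of a successful LD-derivation form the word $u$, then
$\vec B\run{u}\Box$ for each ground instance $\vec B$ of its computed answer.
\end{lemma}

\subsection{Pruning}

We restate Definitions 3.3, 3.5 and 3.6 of \cite{Dra16} in terms of words.

A node $e$ is \emph{executing} if $Q_e$ begins with a cut. As $Q$ is cut-free,
this cut comes from a clause $D=H\gets\vec B_0,\cut,\vec B_1$ applied at some
node $m$, the \emph{introducing node} of $e$. Thus $e=mDu$, where $u$ is the word
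of a successful subderivation for an instance of the guard $\vec B_0$.
The node $e$ \emph{prunes} a node $wC$, together with its descendants, when
\begin{equation}
\label{eq:prune}
m\preceq w \quad\text{and}\quad wC'\preceq e \ \text{ for some } C'<C .
\end{equation}

Only cuts reached by the search take effect. For a subtree $U$ of $T$ with the
same root, let $\seq(U)$ list the nodes visited by the left-to-right depth-first
search of $U$. These are, in preorder, the nodes that have finitely many preorder
predecessors in $U$.

\begin{df}[pruned LD-tree]
\label{def:pruned}
Let $T_0=T$. For $i=1,2,\ldots$, as long as $\seq(T_{i-1})$ has an $i$-th
executing node $e_i$, let $T_i$ be $T_{i-1}$ without the nodes pruned by $e_i$.
Let $T'$ be the intersection of all the $T_i$. The tree $\pruned(T)$ consists of
the nodes in $\seq(T')$.
\end{df}

The root is always in $\pruned(T)$. Beyond this, we only need to know that a
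missing child is pruned by a node that has itself survived.

\begin{lemma}
\label{lem:prune}
Let $\pruned(T)$ be finite, $w\in\pruned(T)$ and $wC\in T\setminus\pruned(T)$.
Then \eqref{eq:prune} holds for some executing node $e\in\pruned(T)$ and its
introducing node $m$.
\end{lemma}

\section{Call-success correctness}
\label{sec:cs}

The effect of a cut depends on how a procedure is called and on what the guard
returns. Both are described by assertions in the style of
\cite{DM88,BC89,Apt97}.

\begin{df}
A \textbf{c-s-specification} is a pair of sets $\pre,\post\subseteq\TB$, both
closed under substitution.

A program is \textbf{c-s-correct} w.r.t.\ $\pre,\post$ if the following holds for
every LD-derivation starting from an atom of $\pre$: all selected atoms are in
$\pre^+$, and all computed answers of successful subderivations for single atoms
are in $\post^+$.

A query is \textbf{well-asserted} w.r.t.\ $\pre,\post$ if, for each of its
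instances $B_1,\ldots,B_n$ and each $k=1,\ldots,n$, from
$B_1,\ldots,B_{k-1}\in\post^+$ it follows that $B_k\in\pre^+$.
\end{df}

\begin{lemma}
\label{lem:cs}
Let $P$ be c-s-correct and $Q$ well-asserted w.r.t.\ $\pre,\post$. Then, on every
branch of $T$, each selected atom is in $\pre^+$, and the computed answer of each
successful subderivation is contained in $\post^+$.
\end{lemma}

\section{Completeness of pruned trees}
\label{sec:main}

We recall Definitions 5.1 and 5.2 of \cite{Dra16}, and then prove the theorem.

\begin{df}
The tree $\pruned(T)$ is \textbf{complete} w.r.t.\ a specification $S$ if each
ground instance $G\subseteq S$ of $Q$ is an instance of $Q\theta_w$ for some
$w\in\pruned(T)$ with $Q_w=\Box$.
\end{df}

\begin{df}
\label{def:ccov}
Let $S$ be a specification and $\pre,\post$ a c-s-specification. A clause $C$ of
$P$ \textbf{c-covers} an atom $A\in\HB$ if the following three conditions hold.
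\begin{enumerate}
\item\label{c1}
$A$ is covered by $C$ w.r.t.\ $S$.
\item\label{c2}
Suppose that $H'\gets\vec A_0,\cut,\vec A_1$, with $\vec A_0$ cut-free, is an
earlier clause of $P$ for the same predicate, and that $A$ is an instance of
$K\in\pre$. Then no ground instance of $K$ is covered by $H'\gets\vec A_0$
w.r.t.\ $\post\cap\HB$.
\item\label{c3}
Suppose that $C=H\gets\vec B_0,\cut,\vec B_1$, that $A$ is an instance of
$H\rho\in\pre$, and that $\vec B_0\rho\eta\subseteq\post^+$ is ground, where
$\dom(\eta)=\vars(\vec B_0\rho)$ and
\begin{equation}
\label{eq:rho}
\begin{gathered}
\dom(\rho)\subseteq\vars(H),\qquad \dom(\rho)\cap\rng(\rho)=\emptyset,\\
\rng(\rho)\cap\vars(C)\subseteq\vars(H).
\end{gathered}
\end{equation}
Then $A$ is covered by $(H\gets\vec B_1)\rho\eta$ w.r.t.\ $S$.
\end{enumerate}
\end{df}

Informally, condition \ref{c2} says that no earlier clause reaches a cut.
Condition \ref{c3} says that $C$ can produce $A$ whichever answer its guard
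returns. It applies to every occurrence of the cut in $C$ (see
Ex.\,\ref{ex:last}). As $\pre$ is closed under renaming, the conditions are not
affected by replacing clauses with their variants.

\begin{theorem}[Drabent]
\label{th:main}
Let $T$ be an LD-tree for a program $P$ and a cut-free query $Q$. Let $S$ be a
specification and $\pre,\post$ a c-s-specification. Assume that
\begin{itemize}
\item $\pruned(T)$ is finite,
\item $P$ is c-s-correct and $Q$ is well-asserted w.r.t.\ $\pre,\post$, and
\item each atom of $S$ is c-covered by a clause of $P$.
\end{itemize}
Then $\pruned(T)$ is complete w.r.t.\ $S$.
\end{theorem}

The statement in \cite{Dra16} also assumes $S\subseteq\post$, which is not needed
here.

\begin{proof}
Fix a ground instance $G\subseteq S$ of $Q$. Call a ground step
$A,\vec A\run{C}\vec B,\vec A$ \emph{justified} if $C$ c-covers $A$.
Call a run $G\run{w}R$ \emph{safe} if
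\begin{center}
$R\subseteq S^+$, and each cut in $R$ was inserted by a justified step.
\end{center}
The run with no steps is safe. As $\pruned(T)$ is finite, we may choose a longest
safe run $G\run{w}R$ with $w\in\pruned(T)$. If $R=\Box$ then, by Lemma
\ref{lem:lift}(a), $Q_w=\Box$ and $G$ is an instance of $Q\theta_w$, as required.
So assume that $R$ has a first atom $A$. We derive a contradiction.

Let $C$ be a clause that c-covers $A$, or the cut clause if $A=\cut$. The run has a
safe extension by a step with $C$ (by condition \ref{c1}, if $A\neq\cut$). Hence
$wC\in T$ by Lemma \ref{lem:lift}(a), and $wC\notin\pruned(T)$ by the choice of
the run. Lemma \ref{lem:prune} gives an executing node $e=mDu$ in $\pruned(T)$,
with introducing node $m$, such that $m\preceq w$ and $wC'\preceq e$ for some
$C'<C$. In particular, $e$ is longer than $w$.

Let $K$ be the atom selected at $m$, and let $G\run{m}A',\vec A'$ be the initial
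part of our run. Then $K\in\pre$ by Lemma \ref{lem:cs}, and $A'$ is an instance of
$K$ by Lemma \ref{lem:lift}(a). Let $H\gets\vec B_0,\cut,\vec B_1$ be the variant
of $D$ applied at $m$, where the displayed cut is the one executed at $e$. Let
$\theta$ be the mgu of this step, and $\vec B_0\theta\varphi$ the answer computed
for the guard along $u$. Take any ground instance $H^*\gets\vec B^*$ of
$(H\gets\vec B_0)\theta\varphi$. By Lemmas \ref{lem:cs} and \ref{lem:lift}(b),
\begin{equation}
\label{eq:guard}
\vec B^*\subseteq\post^+ \quad\text{and}\quad \vec B^*\run{u}\Box .
\end{equation}

\emph{Case $m=w$.} Here $D=C'<C$ and $A'=A$. As $H\theta=K\theta$, the atom $H^*$
is a ground instance of $K$. By \eqref{eq:guard} it is covered w.r.t.\
$\post\cap\HB$ by $H\gets\vec B_0$, and so also by $D$ truncated before its first
cut. This contradicts condition \ref{c2} for $A$ and $C$.

\emph{Case $m\prec w$.} Now $mD\preceq w\prec e$, so the cut executed at $e$ is
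already present in $Q_w$. Our run uses the same clauses as the path to $w$.
Therefore $R$ contains a cut inserted by the step that applied $D$ to $A',\vec A'$,
and $R$ still ends with $\vec A'$. By safety, $D$ c-covers $A'$.

We apply condition \ref{c3} to $A'$ and $D$. Being a common instance of the
variable-disjoint atoms $K$ and $H$, the atom $A'$ is an instance of
$H\theta=K\theta\in\pre$. Let $\rho$ be $\theta$ restricted to $\vars(H)$. Since
$\theta$ is idempotent and relevant, and $K$ shares no variable with the clause
variant, $\rho$ satisfies \eqref{eq:rho} and agrees with $\theta$ on that variant.
So $\vec B^*=\vec B_0\rho\eta$ for some $\eta$ with
$\dom(\eta)=\vars(\vec B_0\rho)$. Condition \ref{c3} yields a substitution $\tau$
such that $(H\gets\vec B_1)\rho\eta\tau$ is a ground clause $A'\gets\vec B'$ with
$\vec B'\subseteq S^+$. As $\vec B^*$ is ground, $\tau$ leaves it unchanged. Thus
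$A'\gets\vec B^*,\cut,\vec B'$ is a ground instance of $D$, and by
\eqref{eq:guard} and \eqref{eq:tail} there is a run
\[
G \;\run{m}\; A',\vec A'
  \;\run{D}\; \vec B^*,\cut,\vec B',\vec A'
  \;\run{u}\; \cut,\vec B',\vec A' .
\]
This run is safe. Indeed, $\cut,\vec B'$ is contained in $S^+$ and was inserted by
the justified step with $D$. The rest, $\vec A'$, is a suffix of $R$, and it comes
from the initial part of the chosen run, which we have kept. But the word of the
new run is $e\in\pruned(T)$, and $e$ is longer than $w$. This contradicts the
choice of the run.
\end{proof}

\paragraph{Comments.}
None of the three lemmas mentions $S$ or c-covered atoms, and the original proof
needs their content too. Lemma \ref{lem:lift} is the ground case of Corollary A.3
(taken from \cite{Doe94}) and Lemma A.4 of \cite{Dra16}. Lemmas \ref{lem:prune}
and \ref{lem:cs} are facts used there without a separate proof. So the argument
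above takes the place of Lemmas 3.2, A.5 and A.6 of that paper, together with its
final induction.

\section{Examples}
\label{sec:examples}

The first example shows how a run is rerouted. The second concerns clauses with
more than one cut. In both, $\pre=\TB$, all computed answers are ground, and
$\post$ is the least Herbrand model. So the program is c-s-correct and every
query is well-asserted.

\begin{example}
The following program is a reduced form of Ex.\,6.2 of \cite{Dra16}.
\[
\begin{array}{lll}
C_1\colon\ p(Z)\gets q(Y),\cut,r(Y,Z). \qquad
 & C_2\colon\ q(a). \qquad & C_4\colon\ r(a,c).\\
 & C_3\colon\ q(b).        & C_5\colon\ r(b,c).
\end{array}
\]
Let $S=\{p(c),q(b),r(a,c),r(b,c)\}$ and $\post=S\cup\{q(a)\}$. Each atom of $S$ is
c-covered. For $Q=p(Z)$ and $G=p(c)$, the run
$p(c)\run{C_1}q(b),\cut,r(b,c)$ is safe. Its next step would use $C_3$, but the
node $C_1C_3$ is pruned by $e=C_1C_2$. The second case of the proof replaces the
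run by
\[
p(c)\;\run{C_1}\;q(a),\cut,r(a,c)\;\run{C_2}\;\cut,r(a,c).
\]
The new run passes through $q(a)\notin S$. This is why safety restricts only the
last query of a run.
\end{example}

\begin{example}
\label{ex:last}
A remark following Def.\,5.2 in \cite{Dra16} claims that condition \ref{c3} for
the last cut of a clause implies the condition for the earlier cuts. Consider
\[
p\gets q(X),\cut,r(X),\cut. \qquad q(a). \qquad q(b). \qquad r(b).
\]
with $S=\{p,q(b),r(b)\}$ and $\post=S\cup\{q(a)\}$. The atoms $q(b)$ and $r(b)$
are c-covered. For $p$, conditions \ref{c1} and \ref{c2} hold, and so does
condition \ref{c3} for the last cut, as nothing follows that cut. For the first
cut, condition \ref{c3} fails with $\eta=\{X/a\}$. The pruned tree for $p$ is
finite and has no answer, because the first cut commits to $X=a$.

So the theorem would be false if only the last cut were checked. The original
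proof does not depend on the remark. It applies condition \ref{c3} to the last
\emph{executed} cut, and thus reads the definition as we do.
\end{example}

\section{Conclusion}

We have proved Drabent's sufficient condition for completeness of finite pruned
LD-trees by considering a longest safe ground run. A cut that blocks the next
step of the run either comes from an earlier clause for the current atom or is
already in the run. Condition \ref{c2} of Def.\,\ref{def:ccov} excludes the former,
and condition \ref{c3} turns the latter into a longer safe run.

\appendix
\section{Appendix}

This appendix proves the lemmas of Sections \ref{sec:semantics} and \ref{sec:cs}.

\begin{proof}[Proof of Lemma \ref{lem:lift}]
(a) We use induction on the run; the case of no steps is trivial. Consider
$G\run{w}A,\vec A\run{C}\vec B,\vec A$. Let $Q_w=K,\vec K$, and let $\gamma$ be
given for $w$ by the induction hypothesis. Take any variant $H\gets\vec L$ of $C$
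with fresh variables. These do not occur in $Q\theta_w$ or $Q_w$, so we may
redefine $\gamma$ on them to obtain $(H\gets\vec L)\gamma=A\gets\vec B$. Then
$\gamma$ unifies $K$ and $H$. Hence $wC\in T$, and we may take the variant to be
the one used in $T$. If $\theta$ is the mgu used there, then
$\gamma=\theta\gamma'$ for some $\gamma'$. So $Q\theta_{wC}\gamma'=G$ and
$Q_{wC}\gamma'=(\vec L,\vec K)\gamma=\vec B,\vec A$.

(b) Let the derivation have queries $L_0,\ldots,L_k=\Box$ and mgu's
$\theta_1,\ldots,\theta_k$, and let $\vec B=L_0\theta_1\cdots\theta_k\gamma$. By
substituting a ground term for the remaining variables, we may assume that all
the queries $L_i\theta_{i+1}\cdots\theta_k\gamma$ are ground. They form the
required run. Its $i$-th step uses the $i$-th clause variant of the derivation,
instantiated by $\theta_i\cdots\theta_k\gamma$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:prune}]
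We use the notation of Def.\,\ref{def:pruned}. A depth-first search that stops
has visited the whole tree, so $\pruned(T)=T'$. All nodes pruned by $e_i$ come
after $e_i$ in preorder. Thus $T_{i-1}$ and $T_i$ agree up to and including $e_i$,
and $e_{i+1}$, if it exists, comes after $e_i$. It follows that no $e_i$ is ever
removed, so each $e_i$ is in $T'$. Since $wC\notin T'$ and $w\in T'$, some $e_i$
prunes $wC$ but not its parent $w$. This means that \eqref{eq:prune} holds for
$e=e_i$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:cs}]
Let $Q=A_1,\ldots,A_n$. A branch of $T$ splits into consecutive subderivations
for $A_1\sigma_1,A_2\sigma_2,\ldots$, where $\sigma_k$ is the composition of the
mgu's used before the $k$-th piece. We show $A_k\sigma_k\in\pre$ by induction on
$k$. For $j<k$, the $j$-th piece starts in $\pre$ and is successful, so its answer
is in $\post$ by c-s-correctness. So is the instance $A_j\sigma_k$ of this answer.
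As $Q$ is well-asserted, $A_k\sigma_k\in\pre$.

Hence c-s-correctness applies to every piece. Each selected atom, and each
subderivation for a single atom, lies within one piece, which proves the claim
for them. A successful subderivation for a longer query is a concatenation of
subderivations for single atoms. The claim for it follows because $\post$ is
closed under substitution.
\end{proof}

\end{document}
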